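# RANDOM ROTATION CANNOT REPAIR THE NULL SPACE: SHARP LIMITS ON SUPPORT SCREENING AFTER COLUMN MIXING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multiplying a coherent sensing matrix on the right by the identity plus a skew-symmetric Gaussian matrix, known as DogRot, can greatly reduce its mutual coherence. We ask whether a convex solver can then find signed supports that the null space of the original matrix had ruled out. For every matrix, mixing level, convex loss and symmetric penalty, a single null vector aligned with a sign pattern limits the success probability to 1/2. Hence, if mixing succeeds with probability above 1/2 for each sign pattern on a support, basis pursuit already recovers every signal on that support without mixing. For the $\ell_1$ penalty, the bound improves to a Gaussian tail with an optimal constant. A robust version shows that each nearly collinear column pair split by the support costs a factor of about two. The null space condition cannot be weakened, and mixing can help with individual patterns. We construct a support on which unmixed $\ell_1$ solvers fail for all $2^s$ sign patterns, while the mixed LASSO succeeds for $2^s-2$ of them.

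## 1 INTRODUCTION

Compressed sensing estimates a sparse vector $x\in\mathbb R^n$ from measurements

$$y=Ax+\text{noise},\qquad A\in\mathbb R^{p\times n},\quad \operatorname{rank}A=p<n. \tag{1}$$

Nearly parallel columns make this difficult. Anonymous (2026) proposed replacing $A$ by

$$B=AQ,\qquad Q=I_n+S, \tag{2}$$

where $S$ is skew-symmetric with independent $\mathcal N(0,\epsilon)$ entries below the diagonal. The mixer $Q$ is called *DogRot*. A sparse solver is run on $(y,B)$, the largest entries of its output $\hat z$ are selected, and their coefficients are refitted on $A$.

That work gives conditions under which $B$ has smaller coherence than $A$ and the largest entries of $Q^{-1}x$ lie on the support of $x$. Its guarantee for the solver (Corollary 3.8 there) assumes that $\|\hat z-Q^{-1}x\|_\infty$ is small. This leaves a basic question:

*Which signed supports can a convex solver find after mixing, in terms of the original matrix?*

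Classical necessary conditions do not answer it. They concern the null space of the matrix given to the solver, and mixing changes that space. At the usual scale $\epsilon n\asymp1$, a sparse null vector $v$ of $A$ becomes the dense null vector $Q^{-1}v$ of $B$, so the obstruction appears to have been removed.

We show that it survives. Reflecting the mixed matrix in $v$ preserves its distribution. If the solver succeeded on both the matrix and its reflection, convexity would force each of the two problems to have a smaller optimal value than the other. This observation and its refinements give three non-asymptotic bounds, valid for every $A$:

- a bound of $2^{-k}$ from $k$ orthogonal null vectors, for every isotropic mixer (Theorem 3.4);
- a sharp Gaussian tail bound for DogRot (Theorem 3.5), which shows that mixing never extends the uniform guarantee of basis pursuit (Corollary 3.7);
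- a resolution limit for nearly collinear columns (Theorem 3.8).

Section 4 proves a converse and exhibits the largest gain that these bounds permit.

## 2 Background: Support Screening After Column Mixing

We first specify the solvers and the success event, and then review related results.

### 2.1 Convex Solvers and Witnesses

**Definition 2.1 (Convex solver).** A convex solver returns a minimizer in

$$F(B)=\min_{z\in\mathbb R^n}\ L(Bz)+R(z). \tag{3}$$

The loss $L:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is closed and convex, and has a finite minimum at $y$. The penalty $R:\mathbb R^n\to\mathbb R$ is convex, invariant under permutations and sign changes, and strictly increasing in each $|z_j|$. Neither function depends on $Q$.

This covers basis pursuit (BP), BP denoising, the LASSO, the square-root LASSO and the elastic net, each with any fixed left preconditioner. Our upper bounds hold for every fixed $y$, so measurement noise is covered by conditioning.

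Fix a sign pattern $\sigma\in\{-1,0,1\}^n$ with support $K$ of size $1\le s<n$, and put

$$\operatorname{gap}(z)=\min_{j\in K}\sigma_jz_j-\max_{j\notin K}|z_j|. \tag{4}$$

The solver *screens* $\sigma$ if some minimizer has positive gap. This means that its $s$ largest entries occupy $K$ and have the correct signs. The proof of Corollary 3.8 of Anonymous (2026) delivers exactly this property.

**Definition 2.2 (Witness).** A unit vector $v$ is a *witness* against $\sigma$ if

$$\sigma_jv_j\ge0\ \text{ for all } j\in K,\qquad \Delta(v):=\|v_K\|_1-\|v_{K^c}\|_1\ge0 .$$

It is *strict* if $\Delta(v)>0$, and *null* if $Av=0$.

We write $P$ for the orthogonal projection onto the row space of $A$, $\Phi$ for the standard normal distribution function, and $\|\cdot\|$ for the Euclidean norm. Screening events are projections of Borel sets, so they are measurable after completing the probability measure.

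### 2.2 Prior Work

BP uniquely recovers every vector supported in $K$ if and only if $\|v_K\|_1<\|v_{K^c}\|_1$ for all nonzero $v\in\ker A$. This is the *null space property* on $K$ (Foucart & Rauhut, 2013, Theorem 4.4). The absence of a null witness is its one-sided version, which governs box-constrained recovery of ternary signals (Keiper et al., 2017). What is new here is its role after mixing.

For a fixed design, Wainwright (2009) bounds the probability of LASSO sign recovery by 1/2 when irrepresentability fails and the noise is symmetric. Tardivel & Bogdan (2022) show that even the thresholded LASSO needs the pattern to be identifiable by BP. Graczyk et al. (2023) treat polyhedral penalties. Applied to (2), these results are conditions on the realized matrix $AQ$. The same is true of the necessary conditions for noisy covariates in Sørensen et al. (2012). Proposition 4.3 shows that identifiability for $A$ is in fact no longer necessary after mixing.

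Kelner et al. (2021; 2022) prove lower bounds against general right preconditioners on specially constructed Gaussian designs. Our bounds concern isotropic mixers and hold for every matrix. Later work on DogRot (Feng, 2026) studies coherence and empirical performance in magnetic resonance imaging.

Our positive examples use two familiar ideas. Noise in the design acts as a ridge penalty (Bishop, 1995), and the elastic net is a LASSO on an augmented design (Zou & Hastie, 2005).

## 3 Limits of Column Mixing

We begin with three deterministic lemmas and then apply them to random mixers.

### 3.1 Comparing a Problem with Its Reflections

If $B$ has full row rank, every minimizer $z$ in (3) has a multiplier $\lambda$ with

$$-\lambda\in\partial L(Bz),\qquad \xi:=B^T\lambda\in\partial R(z). \tag{5}$$

This follows from the subdifferential sum and chain rules, which apply because $R$ is finite and $B$ is onto (Rockafellar, 1970, Theorems 23.8 and 23.9). We call $(z,\lambda)$ an *optimal pair*.

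**Lemma 3.1.** *Let $(z,\lambda)$ be an optimal pair with $\operatorname{gap}(z)>0$, and let $v$ be a witness. Then $c:=\min_{j\in K}\sigma_j\xi_j$ is positive, and*

$$\langle z,v\rangle\ge\operatorname{gap}(z)/\sqrt2,\qquad \langle\lambda,Bv\rangle\ge c\,\Delta(v),\qquad \langle\lambda,y\rangle>0. \tag{6}$$

*If $R=\|\cdot\|_1$, then $c=1$.*

*Proof.* Setting a nonzero entry of $z$ to zero strictly lowers $R$, so $\xi_jz_j>0$ whenever $z_j\ne0$. Thus $c>0$ and $\langle\xi,z\rangle>0$. For the $\ell_1$ norm, $\xi_K=\sigma_K$ and $c=1$.

Let $b=\max_{j\notin K}|z_j|$. Then

$$\langle z,v\rangle\ge(b+\operatorname{gap}(z))\|v_K\|_1-b\|v_{K^c}\|_1\ge\operatorname{gap}(z)\|v_K\|_1 .$$

The first claim follows because $1\le\|v_K\|_1^2+\|v_{K^c}\|_1^2\le2\|v_K\|_1^2$.

For $i\in K$ and $j\notin K$, let $r=\sigma_ie_i\pm e_j$. The vector $z-\langle z,r\rangle r$ is a signed permutation of $z$, so the subgradient inequality gives $\langle z,r\rangle\langle\xi,r\rangle\ge0$. Since $\langle z,r\rangle>0$, we obtain $|\xi_j|\le c$ for all $j\notin K$. Hence $\langle\xi,v\rangle\ge c\,\Delta(v)$.

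Finally, $L(Bz)\ge L(y)\ge L(Bz)-\langle\lambda,y-Bz\rangle$. Therefore $\langle\lambda,y\rangle\ge\langle\xi,z\rangle>0$. □

**Lemma 3.2.** *If $(z,\lambda)$ is an optimal pair for $B$ and $z'$ is a minimizer for $B'$, then*

$$F(B')\ge F(B)+\langle\lambda,(B-B')z'\rangle. \tag{7}$$

*Proof.* Add the inequalities $L(B'z')\ge L(Bz)-\langle\lambda,B'z'-Bz\rangle$ and $R(z')\ge R(z)+\langle\lambda,Bz'-Bz\rangle$. □

**Lemma 3.3 (One success per orbit).** *For $\omega\in\{\pm1\}^k$, let $B_\omega=B_0+\sum_{i=1}^k\omega_ih_iu_i^T$. There is at most one $\omega$ for which $B_\omega$ has an optimal pair satisfying*

$$\langle z,u_i\rangle>0\quad\text{and}\quad\omega_i\langle\lambda,h_i\rangle>0\qquad\text{for all } i.$$

*Proof.* Suppose that $\omega\ne\omega'$ both qualify, with pairs $(z,\lambda)$ and $(z',\lambda')$. By (7),

$$F(B_{\omega'})-F(B_\omega)\ge2\sum_{i:\,\omega_i\ne\omega_i'}\omega_i\langle\lambda,h_i\rangle\langle z',u_i\rangle>0 .$$

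Exchanging $\omega$ and $\omega'$ gives the opposite strict inequality. □

### 3.2 Upper Bounds on the Screening Probability

#### 3.2.1 Isotropic Mixers

Call an almost surely invertible random matrix $Q$ *isotropic* if $OQO^T$ has the law of $Q$ for every orthogonal $O$. DogRot is isotropic because the density of $S$ depends only on $\|S\|_F$. Other examples are the exact rotation $e^S$, the identity plus an i.i.d. centered Gaussian matrix, and any product of independent isotropic mixers.

**Theorem 3.4 (Reflection bound).** *Suppose that $\sigma$ has $k$ mutually orthogonal strict null witnesses. For every isotropic mixer and every convex solver, $\sigma$ is screened with probability at most $2^{-k}$.*

*Proof.* Let $v_1,\dots,v_k$ be the witnesses and put $H_\omega=I-\sum_i(1-\omega_i)v_iv_i^T$. This matrix is symmetric and orthogonal, and $AH_\omega=A$. Hence $BH_\omega=A(H_\omega QH_\omega)$ has the law of $B$.

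The matrices $BH_\omega$ have the form in Lemma 3.3, with $u_i=v_i$ and $h_i=Bv_i$. Since $BH_\omega v_i=\omega_ih_i$, Lemma 3.1 shows that screening on $BH_\omega$ implies the conditions of Lemma 3.3. The $2^k$ screening events are therefore disjoint and equally likely. □

#### 3.2.2 A Sharp Gaussian Tail for DogRot

For DogRot, strictness is unnecessary, and the size of the violation controls the probability.

**Theorem 3.5 (Gaussian tail bound).** *Suppose that $\sigma$ has a null witness, and let $\nu\ge0$ be the largest value of $\Delta$ among its null witnesses. Let $q$ be the probability that a convex solver screens $\sigma$ after DogRot with variance $\epsilon>0$. Then $q\le1/2$. If $R=\|\cdot\|_1$, then*

$$q\le\Phi\Big(-\frac{\nu}{\sqrt{\epsilon n}}\Big). \tag{8}$$

*If $R=\|\cdot\|_1$ and $n\ge25(p+1)$, then also $q\le\Phi(-\nu/2)+e^{-n/32}$, whatever the value of $\epsilon$.*

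Appendix A conditions on the whole mixed matrix except one Gaussian vector, and shows that the successful values of that vector lie in a single half-space. The last bound shows that stronger mixing cannot overcome a large violation. Given $k$ null witnesses with disjoint supports and $\Delta\ge\Delta_0$, their normalized sum shows that $\nu\ge\Delta_0\sqrt k$. The bound (8) then decays exponentially in $k$.

**Proposition 3.6 (Sharpness).** *Fix $n$, $\sigma$ and $t\ge0$. For small $\epsilon$ there are matrices $A_\epsilon$ with $\nu=t\sqrt{\epsilon n}$ such that mixed BP, with $y=A_\epsilon\sigma$, screens $\sigma$ with probability tending to $\Phi(-t)$ as $\epsilon\to0$.*

The proof is in Appendix B. Thus no smaller function of $\nu/\sqrt{\epsilon n}$ can replace (8).

**Corollary 3.7 (No uniform gain over basis pursuit).**

1. *If a convex solver screens $\sigma$ after DogRot with probability above 1/2, then $\sigma$ is the unique solution of the unmixed program $\min\{\|z\|_1: Az=A\sigma,\ \|z\|_\infty\le1\}$.*
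2. *Suppose that each of the $2^s$ patterns on $K$ is screened with probability above 1/2. The solver, the data and $\epsilon$ may depend on the pattern. Then BP on $A$ uniquely recovers every vector supported in $K$ from noiseless data.*

*Proof.* If $z\ne\sigma$ is feasible in part 1 and $\|z\|_1\le s$, then $\sigma-z$ is a positive multiple of a null witness. This contradicts Theorem 3.5. For part 2, a unit vector violating the null space property on $K$ is a null witness against any pattern that agrees with its signs on $K$. □

#### 3.2.3 Nearly Collinear Columns

Two nearly parallel columns give a witness that is only close to the null space. The obstruction persists in this case.

**Theorem 3.8 (Resolution limit).** *Let $v_1,\dots,v_k$ be orthonormal witnesses against $\sigma$, with $k\le p$ and $\|Pv_i\|\le\theta$. Put $\kappa=\theta\sqrt{p+1/\epsilon}$. For every convex solver after DogRot,*

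$$\Pr\big\{\text{some minimizer has }\operatorname{gap}(z)>2\theta\|z\|\big\}\le\Big(\frac{e^{3\kappa/2}}{2}\Big)^k. \tag{9}$$

The proof is in Appendix C. To apply it, let $A$ have unit columns $a_j$. Suppose there are $k\le p$ disjoint pairs $i\in K$, $j\notin K$ with $|\langle a_i,a_j\rangle|\ge1-d$. Each pair gives a witness $v=\sigma_i(e_i\mp e_j)/\sqrt2$ with $\|Av\|^2\le d$. We may therefore take $\theta^2=d/\lambda_{\min}(AA^T)$.

For example, consider a tight frame, so that $AA^T=(n/p)I$. Use the channel-modeling parameters $p=40$, $n=6552$ and $\sqrt\epsilon=0.025$ of Anonymous (2026), and let $d=10^{-4}$. A gap above $0.0016\|z\|$ then has probability less than $0.53^k$. This applies even to a one-sparse signal, which unmixed BP recovers exactly whenever no two columns are parallel.

### 3.3 Scope

Corollary 3.8 of Anonymous (2026) holds on an event of probability $1-\delta$. If $\operatorname{sign}(x)$ has a null witness, Theorem 3.5 shows that no convex solver can meet the error hypothesis of that corollary with probability above $1/2+\delta$.

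Choosing among $m$ prespecified runs or tuning parameters multiplies our bounds by at most $m$. The bounds do not cover greedy, subset-selection or learned solvers, renormalization of the mixed columns, or refitting on more than $s$ candidates. They concern exact signed screening, so they are compatible with empirical gains in approximate reconstruction.

## 4 When Mixing Helps

We now study cases in which the mixed solution can be computed. The proofs are in Appendix D.

### 4.1 Setting

Let $A^{[N]}=\operatorname{diag}(A,I_N)$, and pad the data and the pattern with zeros. The null space becomes $\ker A\times\{0\}$, so the null witnesses and the behavior of BP are unchanged.

**Lemma 4.1.** *Fix $\rho,\tau>0$ and mix $A^{[N]}$ by DogRot with $\epsilon=\tau/N$. With probability tending to one as $N\to\infty$, the LASSO with penalty $\rho$ has a unique minimizer, of the form $(z_N,0)$. Moreover, $z_N$ converges in probability to*

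$$z^*=\arg\min_z\ \tfrac12\|y-Az\|^2+\tfrac\tau2\|z\|^2+\rho\|z\|_1. \tag{10}$$

### 4.2 Patterns without a null witness

**Proposition 4.2 (Converse).** *Suppose that $\sigma$ has no null witness, and let $\operatorname{sign}(x)=\sigma$. There are an invertible matrix $M$ and $\rho,\tau>0$ such that the mixed LASSO on $(MA)^{[N]}$, with noiseless data from $x$, screens $\sigma$ with probability tending to one.*

Thus null witnesses describe exactly what the null space, up to zero padding, rules out.

### 4.3 The largest possible gain

**Proposition 4.3.** *For every odd $s\ge3$ and every $\delta>0$, there are a matrix with unit columns and a set $K$ of $s$ linearly independent columns with the following properties.*

1. *Without mixing, no $\ell_1$-penalized solver screens any pattern on $K$, whatever the data.*
2. *With DogRot and one choice of $\epsilon$ and $\rho$, the LASSO screens each of $2^s-2$ patterns $\sigma$ on $K$ from noiseless data for $x=\sigma$, with probability at least $1-\delta$.*

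When BP fails on $K$, some pair of patterns $\pm\sigma$ has null witnesses. By Theorem 3.5, the count $2^s-2$ is therefore optimal. Appendix D.4 shows that the signs cannot be dropped from Corollary 3.7.

## 5 Conclusion

Random column mixing can lower coherence, but convex screening remains limited by the original null space. One aligned null vector reduces DogRot to at best a fair coin, and larger violations give a sharp Gaussian tail. Mixing can help with almost all sign patterns on a support where BP fails, but never with all of them.

We leave one question open. Let $h$ be a standard Gaussian vector. Is the screening probability after DogRot always at most the probability that $\langle h,v\rangle>0$ for all null witnesses $v$? Our results give this comparison only for orthogonal families of witnesses.

## A The Gaussian Tail Bound

### A.1 Separating the Row Space from the Null Space

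Write $A=MA_0$ with $M=(AA^T)^{1/2}$. Replacing $(A,L,y)$ by $(A_0,L\circ M,M^{-1}y)$ changes neither the minimizers nor $P$. Here and in Appendix C, we may therefore assume $AA^T=I_p$.

Let the columns of $T$ be an orthonormal basis of $\ker A$. Then

$$B=(I_p+J)A+GT^T,\qquad J=ASA^T,\quad G=AST. \tag{11}$$

The law of $S$ is invariant under conjugation by the orthogonal matrix $[A^T,T]$. Hence $J$ is skew-symmetric Gaussian with variance $\epsilon$, the entries of $G$ are i.i.d. $\mathcal N(0,\epsilon)$, and $J$ and $G$ are independent.

Skew symmetry gives $\|(I+J)^T\lambda\|\ge\|\lambda\|$. In particular, $B$ has full row rank for every value of $G$.

### A.2 Proof of Theorem 3.5

Choose a null witness $v$ with $\Delta(v)=\nu$ as the first column of $T$, and write $G=[g,G_0]$. Then $B=B_0+gv^T$, where $B_0v=0$ and $B_0$ depends only on $(J,G_0)$. Condition on $(J,G_0)$. Let $E\subset\mathbb R^p$ be the set of values of $g$ for which $\sigma$ is screened.

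**A lower bound at each successful point.** Let $\chi=\min_{\|e\|=1}\|G_0^Te\|/\sqrt\epsilon$, with $\chi=0$ if $G_0$ is empty. Set

$$t=\nu\sqrt{(1+\epsilon\chi^2)/n}\ \text{ if } R=\|\cdot\|_1,\qquad t=0\ \text{ otherwise}.$$

For $g\in E$, take an optimal pair with positive gap. We claim that

$$\lambda\ne0,\qquad\langle\lambda,g\rangle\ge t\|\lambda\|. \tag{12}$$

Since $g=Bv$, Lemma 3.1 gives (12) when $t=0$. For the $\ell_1$ penalty, it gives $\langle\lambda,g\rangle\ge\nu$. In this case $\|\xi\|_\infty\le1$, so (11) yields

$$n\ge\|B^T\lambda\|^2\ge\|(I+J)^T\lambda\|^2+\|G_0^T\lambda\|^2\ge(1+\epsilon\chi^2)\|\lambda\|^2 .$$

This proves (12).

**A common half-space.** Take finitely many points $g_1,\dots,g_m\in E$, with matrices $B_j$ and successful pairs $(z_j,\lambda_j)$. Label them so that $F(B_1)$ is the largest optimal value. By Lemma 3.2,

$$0\ge F(B_j)-F(B_1)\ge\langle\lambda_1,g_1-g_j\rangle\langle v,z_j\rangle .$$

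Lemma 3.1 gives $\langle v,z_j\rangle>0$. Hence $\langle\lambda_1,g_j\rangle\ge\langle\lambda_1,g_1\rangle\ge t\|\lambda_1\|$ for every $j$.

The compact sets $\{e:\|e\|=1,\ \langle e,g\rangle\ge t\}$, indexed by $g\in E$, thus have the finite intersection property. Some unit vector $e$ therefore satisfies $\langle e,g\rangle\ge t$ for all $g\in E$. Since $g\sim\mathcal N(0,\epsilon I_p)$,

$$\Pr(g\in E\mid J,G_0)\le\Phi(-t/\sqrt\epsilon).$$

This proves $q\le1/2$ and (8).

**The bound uniform in $\epsilon$.** For a standard Gaussian $m\times p$ matrix with $m\ge p$, the smallest singular value is below $\sqrt m-\sqrt p-r$ with probability at most $e^{-r^2/2}$ (Davidson & Szarek, 2001). Take $m=n-p-1$ and $r=\sqrt n/4$. If $n\ge25(p+1)$, then $\chi\ge\sqrt n/2$ outside an event of probability $e^{-n/32}$. For such $\chi$ we have $t/\sqrt\epsilon\ge\nu/2$. □

## B Sharpness of the Tail Bound

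We prove Proposition 3.6. After changing column signs, assume that $\sigma=\mathbf 1_K$. Let $v_0$ be the unit vector proportional to $\mathbf 1_K/s-\mathbf 1_{K^c}/(n-s)$, so that $v_0\perp\mathbf 1$. Put

$$v_\epsilon=\sqrt{1-t^2\epsilon}\;v_0+t\sqrt{\epsilon/n}\;\mathbf 1 .$$

Let $A_\epsilon$ be an $(n-1)\times n$ matrix with null space $\mathbb Rv_\epsilon$. For small $\epsilon$, its only null witness is $v_\epsilon$, and $\nu=\langle\mathbf 1,v_\epsilon\rangle=t\sqrt{\epsilon n}$.

Write $Q=I+\sqrt\epsilon S_1$ and fix $S_1$. The feasible points of mixed BP are

$$z(r)=Q^{-1}(\sigma-rv_\epsilon),\qquad r\in\mathbb R .$$

As $\epsilon\to0$, they converge to $\sigma-rv_0$, uniformly for bounded $r$. Choose $r_0>0$ so that $\operatorname{gap}(\sigma-rv_0)>0$ for $|r|\le r_0$. All entries of $\sigma-r_0v_0$ are then positive.

The function $f(r)=\|z(r)\|_1$ is convex. For small $\epsilon$, it satisfies $f(-r_0)>f(0)$ and

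$$f'(r_0)=-\langle\mathbf 1,Q^{-1}v_\epsilon\rangle=\sqrt\epsilon\,\big(\langle\mathbf 1,S_1v_0\rangle-t\sqrt n\big)+O(\epsilon).$$

Suppose that $\langle\mathbf 1,S_1v_0\rangle>t\sqrt n$. For all small $\epsilon$, every minimizer of $f$ then lies in $[-r_0,r_0]$, and $\sigma$ is screened. Since $\langle\mathbf 1,S_1v_0\rangle\sim\mathcal N(0,n)$, Fatou's lemma gives $\liminf q\ge\Phi(-t)$. The reverse inequality is (8). □

## C The Resolution Limit

We prove Theorem 3.8. We may assume $\kappa\le1/2$, since otherwise the right side of (9) exceeds one.

### C.1 Moving the Witnesses into the Null Space

Let $V=[v_1,\dots,v_k]$, $C=AV$ and $\Pi=I-P$. Since $AA^T=I$ and $k\le p$,

$$\|C\|_F^2\le k\theta^2\le\kappa^2\le\tfrac14 .$$

Define $\Gamma=V^T\Pi V=I-C^TC$ and $U=\Pi V\Gamma^{-1}$, with columns $u_i$. Then $U^TV=I$, and

$$(U-V)^T(U-V)=\Gamma^{-1}-I\preceq\tfrac43C^TC .$$

Thus $\|u_i-v_i\|\le2\theta/\sqrt3$. If $\operatorname{gap}(z)>2\theta\|z\|$, Lemma 3.1 gives

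$$\langle z,u_i\rangle\ge\operatorname{gap}(z)/\sqrt2-2\theta\|z\|/\sqrt3>0. \tag{13}$$

The matrix $Z=GT^T$ in (11) has i.i.d. rows $\mathcal N(0,\epsilon\Pi)$. The matrix $\Pi_1=\Pi VU^T$ is the orthogonal projection onto the range of $\Pi V$. Hence

$$B=B_*+XU^T,\qquad B_*=(I+J)A+Z(\Pi-\Pi_1),\qquad X=ZV .$$

Because $(\Pi-\Pi_1)V=0$, the matrix $X$ is independent of $(J,B_*)$. Its rows are i.i.d. $\mathcal N(0,\epsilon\Gamma)$. Its columns $x_i$ satisfy $Bv_i=x_i+m_i$, where $m_i=(I+J)Av_i$.

### C.2 Counting Successes in an Orbit

Condition on $(J,B_*)$. For $\delta>0$, put $m_i^\delta=m_i+\delta y$ and $h_i=x_i+m_i^\delta$. Then $B=B_0+\sum_ih_iu_i^T$ for a fixed matrix $B_0$.

Let $E$ be the set of tuples $(h_1,\dots,h_k)$ for which the event in (9) occurs. At each such tuple, a successful pair satisfies (13). By Lemma 3.1, it also satisfies

$$\langle\lambda,h_i\rangle=\langle\lambda,Bv_i\rangle+\delta\langle\lambda,y\rangle>0 .$$

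Lemma 3.3 shows that the $2^k$ images of $E$ under sign changes of the $h_i$ are disjoint.

Let $\varphi$ be the density of $\mathcal N(0,\epsilon I_p)$. Since $\Gamma^{-1}\succeq I$, the density of $(h_1,\dots,h_k)$ is at most

$$(\det\Gamma)^{-p/2}\prod_{i=1}^k\max\{\varphi(h_i-m_i^\delta),\ \varphi(h_i+m_i^\delta)\}.$$

This function is invariant under sign changes, so $E$ carries at most a fraction $2^{-k}$ of its integral. The $i$th maximum integrates to $2\Phi(\|m_i^\delta\|/\sqrt\epsilon)$. Letting $\delta\to0$ bounds the conditional probability of the event in (9) by

$$(\det\Gamma)^{-p/2}\prod_{i=1}^k\Phi\big(\|m_i\|/\sqrt\epsilon\big). \tag{14}$$

### C.3 Averaging

For $t\ge0$ we have $\Phi(t)\le\frac12e^{t\sqrt{2/\pi}}$. By Cauchy–Schwarz, the product in (14) is at most $2^{-k}e^{aY}$, where

$$a=\sqrt{2k/\pi},\qquad Y=\|(I+J)C\|_F/\sqrt\epsilon .$$

We have $\mathbb EY^2=(1/\epsilon+p-1)\|C\|_F^2\le k\kappa^2$. As a function of the independent standard Gaussian variables defining $J$, the quantity $Y$ is $\sqrt2\kappa$-Lipschitz.

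An $\ell$-Lipschitz function $Y$ of a standard Gaussian vector satisfies $\log\mathbb Ee^{aY}\le a\,\mathbb EY+a^2\ell^2/2$ (Boucheron et al., 2013, Theorem 5.5). Hence

$$\log\mathbb Ee^{aY}\le k\big(\kappa\sqrt{2/\pi}+2\kappa^2/\pi\big).$$

Also, $-\log(1-u)\le4u/3$ on $[0,1/4]$, so

$$-\tfrac p2\log\det\Gamma\le\tfrac23pk\theta^2\le\tfrac23k\kappa^2 .$$

For $\kappa\le1/2$, these two exponents sum to at most $k\kappa\big(\sqrt{2/\pi}+1/\pi+1/3\big)\le3k\kappa/2$. This proves (9). □

## D Proofs for Section 4

Let $\operatorname{soft}_\rho$ denote coordinatewise soft thresholding at level $\rho$. The solution of (10) is characterized by

$$\tau z^*=\operatorname{soft}_\rho\big(A^T(y-Az^*)\big). \tag{15}$$

As $\tau\to\infty$, we have $z^*\to0$, and therefore $\tau z^*\to\operatorname{soft}_\rho(A^Ty)$.

### D.1 Proof of Lemma 4.1

Partition $S$ into blocks of sizes $n$ and $N$. The mixed matrix is

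$$\begin{pmatrix}A(I+S_{11})&-AS_{21}^T\\ S_{21}&I+S_{22}\end{pmatrix}.$$

On vectors $(z,0)$, the LASSO objective equals

$$\tfrac12\|y-A(I+S_{11})z\|^2+\tfrac12\|S_{21}z\|^2+\rho\|z\|_1 .$$

Since $n$ is fixed, $S_{11}\to0$ and $S_{21}^TS_{21}\to\tau I$ in probability. By strong convexity, the restricted minimizer $z_N$ converges in probability to $z^*$.

The two residual blocks are $r_1=y-A(I+S_{11})z_N$ and $r_2=-S_{21}z_N$. Their norms are bounded in probability, and they are independent of $S_{22}$. The correlations of the residual with the last $N$ columns form the vector

$$-S_{21}(A^Tr_1+z_N)-S_{22}r_2 .$$

The largest entry of $S_{21}$ is $O_P(\sqrt{\log N/N})$. Conditionally on $r_2$, each entry of $S_{22}r_2$ is centered Gaussian with variance at most $\tau\|r_2\|^2/N$. All these correlations are therefore strictly smaller than $\rho$ in magnitude, with probability tending to one.

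On that event, $(z_N,0)$ satisfies the full optimality conditions. All LASSO minimizers have the same residual, so they all vanish on the last $N$ coordinates. Strong convexity of the restricted problem gives uniqueness. □

### D.2 Proof of Proposition 4.2

We first show that the open convex cone $\{w:\operatorname{gap}(w)>0\}$ meets the row space of $A$. Otherwise, separation gives a unit vector $v\in\ker A$ with $\langle v,w\rangle\ge0$ whenever $\operatorname{gap}(w)\ge0$. Taking $w=\sigma_je_j$ gives $\sigma_jv_j\ge0$ for $j\in K$. Taking $w=\sigma$ on $K$ and $w=-\operatorname{sign}(v)$ off $K$ gives $\Delta(v)\ge0$. Then $v$ is a null witness, a contradiction.

After scaling, there is therefore a vector $w=A^T\lambda$ with

$$\min_{j\in K}\sigma_jw_j>1>\max_{j\notin K}|w_j| .$$

Put $z^*=\operatorname{soft}_1(w)/\tau$, which has sign pattern $\sigma$, and let $r=A(x-z^*)$. For large $\tau$,

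$$\langle\lambda,r\rangle=\langle w,x\rangle-\langle w,z^*\rangle>0 .$$

The matrix

$$\Omega=I-\frac{rr^T}{\|r\|^2}+\frac{\lambda\lambda^T}{\langle\lambda,r\rangle}$$

is then positive definite, and $\Omega r=\lambda$. With $M=\Omega^{1/2}$ and $\rho=1$, the vector $z^*$ satisfies (15) for the matrix $MA$ and the data $MAx$. Lemma 4.1 completes the proof. □

### D.3 Proof of Proposition 4.3

Let $K=\{1,\dots,s\}$ and $\beta=(1-s^{-3})/(s-1)$. The matrix $(1+\beta)I-\beta\mathbf 1\mathbf 1^T$ has unit diagonal and eigenvalues $1+\beta$ and $s^{-3}$. It is therefore the Gram matrix of linearly independent unit vectors $a_1,\dots,a_s\in\mathbb R^s$.

Append the column $a_{s+1}=s\sum_{j\le s}a_j$ to obtain $A$. This column has unit norm, and $\langle a_{s+1},a_j\rangle=s^{-2}$ for $j\le s$. The null space of $A$ is spanned by $(\mathbf 1,-1/s)$. The required matrix will be $A^{[N]}$.

Suppose that an unmixed $\ell_1$ solver screens a pattern $\sigma$ on $K$. Its subgradient $\xi$ lies in the row space and has $\xi_K=\sigma_K$. Orthogonality to the null vector gives $\sum_{j\le s}\sigma_j=\xi_{s+1}/s$. The left side is an odd integer and the right side has magnitude at most $1/s$. This contradiction proves part 1.

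Now let $\sigma$ be nonconstant on $K$, and let $y=A\sigma$. For $j\in K$,

$$\sigma_j\langle a_j,y\rangle\ge1-(s-3)\beta\ge\frac2{s-1},\qquad |\langle a_{s+1},y\rangle|\le\frac{s-2}{s^2}<\frac1s .$$

With $\rho=1/s$, the vector $\operatorname{soft}_\rho(A^Ty)$ has sign pattern $\sigma$. By (15), one large $\tau$ gives $\operatorname{gap}(z^*)>0$ for all $2^s-2$ such patterns. Lemma 4.1 proves part 2 for large $N$. □

### D.4 The Role of the Signs

Take linearly independent unit vectors $a_1,a_2,a_3\in\mathbb R^3$ within distance $\eta$ of one another. Append $a_4=(a_1-a_2)/\|a_1-a_2\|$. For small $\eta$, the null vector $e_1-e_2-\|a_1-a_2\|e_4$ violates the null space property on $K=\{1,2,3\}$.

For any pattern $\sigma$ on $K$ and $y=A\sigma$, we have $\langle a_j,y\rangle=\sigma_1+\sigma_2+\sigma_3+O(\eta)$ for $j\in K$. We also have $\langle a_4,y\rangle=O(\eta)$, because $a_4\perp a_1+a_2$.

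Take $\rho=1/2$ and $\tau$ large. By (15) and Lemma 4.1, the padded mixed LASSO ranks $K$ first for all eight patterns, with probability tending to one. It does so by giving the three coordinates a common sign, which is the grouping effect of the elastic net (Zou & Hastie, 2005). The unsigned analogue of Corollary 3.7 is therefore false for a fixed support.
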